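# Competitive Online Learning with Movement Costs in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with movement costs and ask how much a learner must pay for each unit of cost incurred by the best moving comparator. For unbounded horizons this competitive ratio is $\Theta(d)$ in every $d$-dimensional norm. For a given horizon it can be far smaller, and no general description was known. We determine it, up to a factor $O(\log^6T)$, in every Banach space and for every horizon $T$. It equals
$$\sup_{0<\gamma\le1}\ \gamma\cdot\min\{T,\mathrm{fat}_\gamma\},$$
where $\mathrm{fat}_\gamma$ is the optimal mistake bound for learning one fixed linear classifier with margin $\gamma$. No constant depends on the space or its dimension. In particular, chasing arbitrary convex functions is only polylogarithmically harder than chasing nested convex sets. The proof uses duality to turn movement costs into hinge losses on dyadic intervals, and then applies a uniform martingale inequality for moving comparators. We derive nearly tight ratios for $\ell_p$ and matrix norms, and show that a ratio $o(T)$ is possible exactly in super-reflexive spaces. We also obtain strongly adaptive small-loss regret bounds with movement costs and delays.

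## 1 Introduction

In online convex optimization (OCO) with movement costs, a learner selects points $w_1,\dots,w_T$ in a normed space $X$. On round $t$ it pays a convex loss $f_t(w_t)$ and a charge proportional to $\|w_t-w_{t-1}\|$. It is compared with a sequence $u_1,\dots,u_T$ chosen in hindsight.

One way to make this comparison is regret. In Euclidean space, Jacobsen et al. (2026) obtain regret
$$\widetilde O\Big(\sqrt{(D^2+DP_{[a,b]})\textstyle\sum_{t\in[a,b]}(\|g_t\|^2+\lambda_t\|g_t\|)}\Big)$$
on every interval $[a,b]$. Here $D$ is the diameter of the domain, $P_{[a,b]}$ is the comparator's path length, $g_t$ are the gradients and $\lambda_t$ are the movement coefficients. A bound of this type can grow with the length of the interval even when the comparator has no loss and does not move.

Competitive analysis asks instead for a cost proportional to the comparator's own cost. This is the convex chasing problem of Friedman and Linial (1993). In dimension $d$ the ratio is at most $d+1$ in every norm (Sellke, 2020), and for unbounded horizons it is $\Omega(d)$ in every norm (Christianson, 2026). These results leave open the horizons that arise in learning, where $T$ is polynomial in $d$ or smaller than $d$. There the norm matters: for polynomial $T\ge d$ the ratio is about $\sqrt d$ in $\ell_2^d$ and about $d$ in $\ell_\infty^d$. We therefore ask:

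> *Which property of a norm determines the price of following a moving comparator for $T$ rounds?*

**Contributions.** The answer is a mistake bound. Let $\mathrm{fat}_\gamma$ be the sequential fat-shattering dimension of the unit ball of $X$, and put $M_T(X)=\sup_\gamma\gamma\min\{T,\mathrm{fat}_\gamma\}$. This quantity concerns one fixed target and involves no movement costs. Theorem 4.2 shows that in every Banach space
$$M_T(X)\ \le\ \mathrm{CR}^{\rm nest}_T(X)\ \le\ \mathrm{CR}_T(X)\ \le\ C\,M_T(X)\log^6T .$$
Here $\mathrm{CR}_T$ is the optimal ratio for convex functions, $\mathrm{CR}^{\rm nest}_T$ is the optimal ratio for nested convex sets, and $C$ is universal.

Standard estimates of mistake bounds now give nearly tight competitive ratios (Section 5.1). In $\ell_1^d$ the ratio is $\widetilde\Theta(\sqrt{\min\{T,d\}})$, where Sellke's bounds give $O(d)$. For $m\times m$ matrices with the trace norm it is $\widetilde\Theta(\min\{\sqrt T,m\})$, where comparison with the Euclidean norm gives $\widetilde O(m^{3/2})$. In infinite dimensions the ratio is either $\Theta(T)$ or $O(T^{1-\delta})$ for some $\delta>0$, and the second case holds exactly for super-reflexive spaces.

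We then return to the regret setting, with movement coefficients at most $\lambda$, $G$-Lipschitz losses and delays at most $\tau$ (Section 5.2). On every interval, the learner pays $1+\varepsilon$ times the comparator's loss plus
$$\widetilde O\big((\lambda+(\tau+1)G)\,M_T(X)\,(D+P_{[a,b]})/\varepsilon\big).$$

These results determine what is achievable. The algorithms come from a minimax argument, and we make no claim about their running time.

**Related work.** Bubeck et al. (2019) gave the first finite ratio for convex chasing in all dimensions. Argue et al. (2020) and Sellke (2020) obtained $O(\min\{d,\sqrt{d\log T}\})$ in Euclidean space. For nested sets, Bubeck et al. (2020) gave an algorithm for general norms based on a strongly convex regularizer, which is nearly optimal in $\ell_p^d$. The optimal nested ratios in $\ell_p^d$ appear in arXiv:2612.21049. Martínez-Rubio and Guzmán (2026) study chasing with $T\le d$ as a tool for optimization. We know of no earlier comparison between the nested and unrestricted problems that holds in every norm.

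Connections between regret and competitive analysis were developed by Blum and Burch (2000), Andrew et al. (2013) and Daniely and Mansour (2019). Qiu et al. (2026) and Jacobsen et al. (2026) reduce delays to movement costs, and we use that idea in Section 5.2.

Our learning tools come from the work of Littlestone (1988), Ben-David et al. (2009) and Rakhlin et al. (2015) on sequential covers. We also use the minimax approach of Abernethy et al. (2009) and the offset method of Rakhlin and Sridharan (2014). Up to logarithms, $M_T$ is the bound that Daskalakis and Golowich (2022) obtain for proper realizable regression with a fixed target. Dyadic time intervals (Daniely et al., 2015) and multiresolution expansions of the comparator (Zhang et al., 2023) are familiar in non-stationary learning. The new step is to apply these tools, one time scale after another, to the dual solution of the learner's planning problem.

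**Notations.** $X\ne\{0\}$ is a real Banach space. Its closed unit ball is $B$, and the closed unit ball of its dual is $B^*$. We write $[a,b]=\{a,\dots,b\}$ for time intervals, $x_+=\max\{x,0\}$ and $\log=\log_2$. The letter $C$ denotes universal constants. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log T$ and, in the finite-dimensional examples, of the logarithm of the dimension. A conditional expectation of a random function is always taken with the argument fixed, and any random argument is substituted afterwards.

## 2 Problem Setting

Fix $T\ge2$. The learner starts at $w_0=0$. On round $t$ it sees a convex, lower semicontinuous request $f_t:X\to[0,\infty]$ that is finite somewhere, and then chooses $w_t$. Section 5.2 treats the protocol in which $w_t$ is chosen first. For a sequence $u$ with $u_0=0$, put
$$P(u)=\sum_t\|u_t-u_{t-1}\|,\qquad \mathrm{cost}(u)=\sum_tf_t(u_t)+P(u),\qquad \mathrm{OPT}=\inf_u\mathrm{cost}(u).$$

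The ratio $\mathrm{CR}_T(X)$ is the infimum of all $c$ such that some algorithm guarantees $\mathrm{cost}(w)\le c\cdot\mathrm{OPT}$ on every sequence of $T$ requests. The ratio $\mathrm{CR}_T^{\rm nest}(X)$ is defined in the same way for the $\{0,\infty\}$-valued indicators of nonempty closed convex sets $K_1\supseteq\dots\supseteq K_T$. Our algorithms are deterministic. Our lower bounds also hold for randomized algorithms against an oblivious adversary.

**Definition 2.1.** Consider a complete binary tree of depth $n$ whose internal nodes carry pairs $(z,c)\in B^*\times\mathbb R$. A sign vector $\sigma\in\{\pm1\}^n$ selects a path $(z_1,c_1),\dots,(z_n,c_n)$, in which $(z_i,c_i)$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. A set $U\subseteq X$ *$\gamma$-shatters* the tree if for every $\sigma$ some $u_\sigma\in U$ satisfies
$$\sigma_i\big(\langle z_i,u_\sigma\rangle-c_i\big)\ge\gamma\qquad\text{for all }i\le n.$$
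Let $\mathrm{fat}_\gamma(U)$ be the supremum of the depths of such trees, with $\mathrm{fat}_\gamma(\emptyset)=-1$. The *margin complexity* of $X$ is
$$M_T=M_T(X)=\sup_{0<\gamma\le1}\gamma\min\{T,\mathrm{fat}_\gamma(B)\}.$$

By Littlestone's argument, $\mathrm{fat}_\gamma(B)$ is the optimal mistake bound for predicting the sign of $\langle z,u\rangle-c$, when $u\in B$ is unknown and every query has margin at least $\gamma$.

Three facts follow from the definition. First, $M_T$ is nondecreasing and $M_{2T}\le2M_T$. Second, $1\le M_T\le T$, where the lower bound uses a unit vector and a norming functional. Third, replacing the norm by one within a factor $\theta$ of it changes $M_T$ by a factor of at most $\theta$.

## 3 From Movement Costs to Hinge Losses

By a minimax argument, it will suffice to consider requests drawn from a known distribution with finite support. The learner then faces a multistage stochastic program. The following lemma extracts what we need from its optimality conditions, in the spirit of Rockafellar and Wets (1976).

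**Lemma 3.1.** *Let $X$ be reflexive. Let $f_1,\dots,f_T:X\to[0,\infty)$ be random continuous convex functions with finitely many possible values, and let $\mathcal F_t=\sigma(f_1,\dots,f_t)$. Let $V$ be the least expected cost of an online algorithm. There are $\mathcal F_t$-measurable continuous affine functions $\ell_t\le f_t$ such that $V=\mathbb E\sum_t\ell_t(0)$ and, for every interval $[a,b]$, the function*
$$\ell_{[a,b]}=\mathbb E\Big[\sum_{t=a}^b\ell_t\ \Big|\ \mathcal F_a\Big]$$
*is $2$-Lipschitz.*

The proof is in Appendix A.1. The Lipschitz constant does not depend on the length of the interval, so a whole interval behaves like a single request.

Put $h_I=(\ell_I)_+$. If $I$ starts at $a$ and has left and right halves $I'$ and $I''$, then $\ell_I=\ell_{I'}+\mathbb E[\ell_{I''}\mid\mathcal F_a]$. Jensen's inequality gives
$$h_I\le h_{I'}+\mathbb E[h_{I''}\mid\mathcal F_a].\tag{1}$$

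We want to evaluate (1) along the offline solution and pass from single rounds to the whole horizon. That solution depends on the future, so the conditional expectation cannot simply be dropped. We need to compare predicted and realized losses uniformly over all comparators.

For general convex Lipschitz losses, such uniform convergence has no dimension-free bound even in Euclidean space (Shalev-Shwartz et al., 2009). Lemma 3.1 avoids this obstacle because each $h_I$ depends on a single linear functional.

### 3.1 Hinge Losses along Moving Comparators

An *expert* for $N$ rounds is a deterministic rule that maps each sequence $z_1,\dots,z_s\in B^*$, with $s\le N$, to a number $e_s$. We first show that approximating all short paths takes few experts.

**Lemma 3.2.** *For all integers $N,k\ge1$ there is a set $\mathcal E_k$ of experts with*
$$\ln|\mathcal E_k|\le3k^22^kM_N\ln(5Nk2^k)$$
*that has the following property. For all $z_1,\dots,z_N\in B^*$ and all $u_1,\dots,u_N$ with $P(u)\le1$, some expert in $\mathcal E_k$ satisfies*
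$$0\le\langle z_s,u_s\rangle-e_s\le8\cdot2^{-k}\qquad\text{for all }s\le N.$$

Chaining these approximations from below gives the comparison that we need.

**Lemma 3.3.** *Let $\mathcal H_0\subseteq\dots\subseteq\mathcal H_n$, with $n\le T$, be a filtration on a finite probability space. Let $\ell_i$ be an $\mathcal H_i$-measurable $1$-Lipschitz affine function, and put $h_i=(\ell_i)_+$ and $\bar h_i=\mathbb E[h_i\mid\mathcal H_{i-1}]$. Let $u_1,\dots,u_n$ be random points, not necessarily adapted, with $P(u)\le1$. Then for every $\eta\in(0,1]$,*
$$\mathbb E\sum_{i=1}^n\bar h_i(u_i)\le(1+\eta)\,\mathbb E\sum_{i=1}^nh_i(u_i)+\frac A\eta,\qquad A=CM_T\log^4T.$$

Both lemmas are proved in Appendix A. The leading factor can be taken close to one, so Lemma 3.3 can be applied $\log T$ times in succession.

## 4 Main Result

Applying (1) and Lemma 3.3 once at each dyadic time scale gives a guarantee against comparators with a prescribed movement budget.

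**Theorem 4.1.** *Let $X$ be reflexive, $P>0$ and $\varepsilon\in(0,1]$. There is a deterministic algorithm such that, for every sequence of at most $T$ requests and every comparator with $P(u)\le P$,*
$$\sum_t\big(f_t(w_t)+\|w_t-w_{t-1}\|\big)\le(1+\varepsilon)\sum_tf_t(u_t)+\frac{C\,M_T\log^6T}{\varepsilon}\,P .$$

Doubling removes the need to know the budget. In the other direction, a shattered tree is itself a hard nested instance. Together these give the characterization.

**Theorem 4.2.** *There is a universal constant $C$ such that, for every Banach space $X\neq\{0\}$ and every $T\ge2$,*
$$M_T(X)\le\mathrm{CR}^{\rm nest}_T(X)\le\mathrm{CR}_T(X)\le C\,M_T(X)\log^6T .$$

The proofs are in Appendix B. Chasing convex sets that need not be nested lies between the two problems, so its ratio satisfies the same bounds.

In the lower bound, the comparator moves once and then stays put. Thus repeated movement by the comparator, and arbitrary convex losses in place of constraints, raise the ratio by at most a polylogarithmic factor in any norm.

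## 5 Applications

We first compute the ratio in specific spaces and then turn to strongly adaptive regret. The proofs are in Appendix C.

### 5.1 Competitive Ratios of Specific Norms

Two classical mistake-bound arguments, one by volume and one by uniform convexity, bound $M_T$ from above.

**Lemma 5.1.** *(i) If $\dim X=d$, then $M_T\le M_d\log(d+1)$ for all $T$.*

*(ii) Suppose that $q\ge2$, $\kappa>0$, and all $x,y\in X$ satisfy*
$$\tfrac12\big(\|x+y\|^q+\|x-y\|^q\big)\ge\|x\|^q+\kappa^{-q}\|y\|^q.\tag{2}$$
*Then $M_T\le\kappa T^{1-1/q}$.*

**Theorem 5.2.** *The following estimates hold.*

| Space | $\mathrm{CR}_T$ |
|---|---|
| $\ell_p^d$, $1\le p\le2$ | $\widetilde\Theta(\min\{T,d\}^{1/2})$ |
| $\ell_p^d$, $2\le p\le\infty$ | $\widetilde\Theta(\min\{T,d\}^{1-1/p})$ |
| $m\times m$ matrices, trace norm | $\widetilde\Theta(\min\{\sqrt T,\,m\})$ |
| $m\times m$ matrices, operator norm | $\widetilde\Theta(\min\{T,\sqrt{mT},\,m^{3/2}\})$ |

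*If $X$ is super-reflexive, then $\mathrm{CR}_T(X)=O_X(T^{1-\delta})$ for some $\delta=\delta(X)>0$. Otherwise $T/4\le\mathrm{CR}_T(X)\le4T$.*

### 5.2 Strongly Adaptive Regret with Delayed Feedback

Let $\mathcal W\subseteq X$ be a closed convex set of diameter at most $D$ that contains $0$. The losses $f_t:\mathcal W\to[0,\infty)$ are convex and $G$-Lipschitz, and the movement coefficients satisfy $0\le\lambda_t\le\lambda$. The learner now chooses $w_t\in\mathcal W$ before seeing $f_t$. The function $f_t$ is revealed by the end of round $t+\tau$. The parameters $D,G,\lambda,\tau,T$ are known.

As in Jacobsen et al. (2026), define
$$R_{[a,b]}=\sum_{t=a}^b\big(f_t(w_t)-f_t(u_t)\big)+\sum_{t=a+1}^b\lambda_t\|w_t-w_{t-1}\|,\qquad P_{[a,b]}=\sum_{t=a+1}^b\|u_t-u_{t-1}\|.$$
Put $\Lambda=\lambda+(\tau+1)G$.

**Theorem 5.3.** *Let $X$ be reflexive and $\varepsilon\in(0,1]$. There is an algorithm such that, for all intervals $[a,b]\subseteq[1,T]$ and all $u_a,\dots,u_b\in\mathcal W$,*
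$$R_{[a,b]}\le\varepsilon\sum_{t=a}^bf_t(u_t)+\frac{C\Lambda M_T\log^6T}{\varepsilon}\,\big(D+P_{[a,b]}\big).$$

*Conversely, let $\mathcal W=\frac D2B$, let $\lambda_t=\lambda$, and let all delays equal $\tau$. Suppose that the positive integers $k,n$ satisfy $kn\lceil\Lambda/G\rceil\le T$. Then for every learner there is an instance with a zero-loss comparator such that $D+P_{[1,T]}\le kD$ and $\mathbb E R_{[1,T]}\ge\frac18\Lambda M_n\,kD$.*

In dimension $d$, take $n=d$ and use Lemma 5.1(i). For zero-loss comparators, the two bounds then match up to logarithms whenever $T\ge kd\lceil\Lambda/G\rceil$.

In Euclidean space, Theorem 5.3 is incomparable with the bound of Jacobsen et al. (2026). Their algorithm is efficient, uses only gradients and adapts to the individual $\lambda_t$. Our bound has no polynomial dependence on the interval length when the dimension is fixed and the comparator's loss is small.

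## 6 Discussion

Up to polylogarithmic factors in the horizon, the competitive ratio with movement costs is determined by a static mistake bound. Some factor that grows with $T$ is unavoidable. In $\ell_2^d$, Lemma 5.1 gives $M_T\le\sqrt d\log(d+1)$ for every $T$, whereas the ratio for unbounded horizons is $\Omega(d)$ (Christianson, 2026).

We do not expect the exponent $6$ to be optimal. In Euclidean space with $T\ge d$, the known bound $O(\sqrt{d\log T})$ is sharper than ours. In any norm, Sellke's bound $d+1$ is better once $M_T\log^6T$ exceeds $d$. Finding the best universal exponent remains open.

Two further questions are whether an efficient mistake-bound learner can be converted into an efficient chasing algorithm, and whether Theorem 5.3 can adapt to the individual movement coefficients and delays.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

An online algorithm assigns a point of $X$ to each of the finitely many request prefixes of positive probability. Its expected cost is a continuous, convex and coercive function of these points. Since $X$ is reflexive, a minimizer $w$ exists.

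Apply the subdifferential sum rule at $w$, and divide the condition at each prefix by the probability of that prefix. This gives $\mathcal F_t$-measurable $g_t\in\partial f_t(w_t)$ and $v_t\in B^*$ with
$$\langle v_t,w_t-w_{t-1}\rangle=\|w_t-w_{t-1}\|,\qquad g_t=\mathbb E[v_{t+1}\mid\mathcal F_t]-v_t,$$
where $v_{T+1}=0$.

Put $\ell_t(x)=f_t(w_t)+\langle g_t,x-w_t\rangle$, so that $\ell_t\le f_t$. Since $w_t$ is $\mathcal F_t$-measurable and $w_0=0$, summation by parts gives
$$-\mathbb E\sum_t\langle g_t,w_t\rangle=\mathbb E\sum_t\langle v_t-v_{t+1},w_t\rangle=\mathbb E\sum_t\langle v_t,w_t-w_{t-1}\rangle=\mathbb E P(w).$$
Hence $\mathbb E\sum_t\ell_t(0)=V$. The linear part of $\ell_{[a,b]}$ telescopes to $\mathbb E[v_{b+1}\mid\mathcal F_a]-v_a$, which has dual norm at most $2$. ∎

### A.2 Proof of Lemma 3.2

We begin with the standard cover for a fixed target (Ben-David et al., 2009; Rakhlin et al., 2015) and include its proof.

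**Lemma A.1.** *Let $0<\gamma\le\rho$. There is a set of experts of log-cardinality at most $(\rho/\gamma)M_N\ln(5N\rho/\gamma)$ with the following property. For all $z_1,\dots,z_N\in B^*$ and $\|u\|\le\rho$, some expert satisfies $|e_s-\langle z_s,u\rangle|\le3\gamma$ for all $s$.*

*Proof.* By scaling, assume $\rho=1$. At most $4/\gamma$ of the cells $[j\gamma,(j+1)\gamma)$, $j\in\mathbb Z$, meet $[-1,1]$. Let $F=\mathrm{fat}_\gamma(B)$. If $F\ge N$, take one expert for each sequence of $N$ such cells and let it predict their midpoints.

Suppose that $F<N$. For a nonempty $U\subseteq B$ and $z\in B^*$, let $U_j$ be the set of $u\in U$ for which $\langle z,u\rangle$ lies in cell $j$. Let $j^*$ maximize $\mathrm{fat}_\gamma(U_j)$, with ties broken by a fixed rule. Then
$$|j-j^*|\ge3\quad\Longrightarrow\quad\mathrm{fat}_\gamma(U_j)<\mathrm{fat}_\gamma(U).\tag{3}$$
Otherwise both $U_j$ and $U_{j^*}$ would shatter trees of depth $\mathrm{fat}_\gamma(U)$. Their cells are at least $2\gamma$ apart, so joining these trees under a new root would give a deeper tree shattered by $U$.

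An expert is specified by a list of at most $F$ pairs (round, cell) with distinct rounds. It starts with $U=B$. On a listed round it predicts the midpoint of the listed cell $j$ and replaces $U$ by $U_j$. On any other round it predicts the midpoint of cell $j^*$, or $0$ if $U$ is empty.

Given $u$ and $z_1,\dots,z_N$, build the list in order. Whenever the cell of $\langle z_s,u\rangle$ differs from $j^*$ by at least $3$, add that round and that cell. The set $U$ always contains $u$, so by (3) the list has at most $F$ entries. The resulting expert has error at most $5\gamma/2$ on every round.

In both cases there are at most $(5N/\gamma)^{\min\{N,F\}}$ experts, and $\min\{N,F\}\le M_N/\gamma$. ∎

*Proof of Lemma 3.2.* Parametrize the polygonal path through $0,u_1,\dots,u_N$ by arc length, and extend it by a constant if its length is less than one. This gives a $1$-Lipschitz map $\phi$ from the real unit interval to $X$ with $\phi(0)=0$ and $u_s=\phi(\alpha_s)$, where $\alpha_1\le\dots\le\alpha_N$.

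Round $\alpha_s$ down to a multiple $\bar\alpha_s$ of $2^{-k}$. The nondecreasing sequence $\bar\alpha$ is determined by how many of its terms reach each positive grid point. It therefore has at most $(N+1)^{2^k}$ possible values.

For each dyadic subinterval $Q$ of the unit interval with length $|Q|\ge2^{-k}$, let $\delta_Q$ be the increment of $\phi$ over $Q$. Then $\|\delta_Q\|\le|Q|$ and $\sum_Q|Q|=k+1$. By binary expansion, $\phi(\bar\alpha_s)$ is a sum of at most $k$ of the vectors $\delta_Q$, and the intervals used depend only on $\bar\alpha_s$.

An expert in $\mathcal E_k$ chooses a sequence $\bar\alpha$. For each $Q$ it also chooses an expert from Lemma A.1 with $\rho=|Q|$ and $\gamma=2^{-k}/k$. On round $s$ it adds the predictions for the intervals in the expansion of $\bar\alpha_s$ and subtracts $4\cdot2^{-k}$.

For the correct choices, the sum of predictions is within $3k\gamma+2^{-k}=4\cdot2^{-k}$ of $\langle z_s,u_s\rangle$. This gives the stated one-sided approximation. Finally,
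$$\ln|\mathcal E_k|\le2^k\ln(N+1)+k(k+1)2^kM_N\ln(5Nk2^k)\le3k^22^kM_N\ln(5Nk2^k).\qquad∎$$

### A.3 Proof of Lemma 3.3

**Bounded losses.** Write $\ell_i(x)=\langle z_i,x\rangle+c_i$. All the points $u_i$ lie in $B$, and on $B$ we have
$$h_i(x)=(c_i-1)_++\big(\langle z_i,x\rangle+\min\{c_i,1\}\big)_+ .$$
The first term is nonnegative and does not depend on $x$, so it contributes equally to the two expectations in the lemma. We may therefore assume $c_i\le1$. Then $0\le h_i\le2$ on $B$.

**Ghost samples.** Given the original outcome, draw $\ell_1',\dots,\ell_n'$ independently, taking $\ell_i'$ from the conditional law of $\ell_i$ given $\mathcal H_{i-1}$. With $h_i'=(\ell_i')_+$, we have $\mathbb E\bar h_i(u_i)=\mathbb Eh_i'(u_i)$.

Order each pair $\ell_i,\ell_i'$ by an independent fair coin. Let $\mathcal G_i$ be generated by $\mathcal H_i$ and the first $i$ ghosts and coins. Given $\mathcal G_{i-1}$, the functions $\ell_i$ and $\ell_i'$ are independent and identically distributed. Hence, given $\mathcal G_{i-1}$ and the $i$-th ordered pair, each of its two positions is equally likely to hold the ghost.

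Concatenate the ordered pairs into a sequence of $N=2n$ affine functions $\langle z_s^\circ,\cdot\rangle+c_s^\circ$. Let $u^\circ$ repeat each $u_i$ twice, so that $P(u^\circ)\le1$. Put $H_s=(\langle z_s^\circ,u_s^\circ\rangle+c_s^\circ)_+$.

**Chaining.** Let $K=\lceil\log T\rceil$ and $r_k=16\cdot2^{-k}$. For experts $e^k\in\mathcal E_k$, $1\le k\le K$, run on the sequence $z^\circ$, define
$$y_s^0=0,\qquad y_s^k=\max\{y_s^{k-1},\,e_s^k+c_s^\circ\},\qquad \Delta_s^k=\min\{y_s^k-y_s^{k-1},\,r_k\}\in[0,r_k].$$
Also define
$$S_k(e^1,\dots,e^k)=\sum_{s\text{ ghost}}\Delta_s^k-(1+\eta)\sum_{s\text{ original}}\Delta_s^k .$$

For each outcome, choose the experts that Lemma 3.2 provides for $z^\circ$ and $u^\circ$. They satisfy $H_s-8\cdot2^{-k}\le y_s^k\le H_s$ for $0\le k\le K$. The truncation in $\Delta_s^k$ is then inactive, and $H_s-8/T\le\sum_k\Delta_s^k\le H_s$. Consequently
$$\sum_{i=1}^n\big(h_i'(u_i)-(1+\eta)h_i(u_i)\big)\le8+\sum_{k=1}^K\ \max_{e^1,\dots,e^k}S_k(e^1,\dots,e^k).\tag{4}$$

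**One scale.** Fix $k$ and the experts $e^1,\dots,e^k$, and put $\theta=\eta/(3r_k)$. The values $\alpha,\beta\in[0,r_k]$ of $\Delta^k$ at the two positions of pair $i$ are determined by $\mathcal G_{i-1}$ and that ordered pair.

Averaging over the position of the ghost, pair $i$ multiplies $e^{\theta S_k}$ by
$$e^{-\theta\eta(\alpha+\beta)/2}\cosh\big(\theta(1+\tfrac\eta2)(\alpha-\beta)\big)\le\exp\Big(\tfrac\theta2(\alpha+\beta)\big(-\eta+\tfrac94\theta r_k\big)\Big)\le1 .$$
Here we used $\cosh x\le e^{x^2/2}$ and $(\alpha-\beta)^2\le r_k(\alpha+\beta)$. Iterating over $i$ gives $\mathbb Ee^{\theta S_k}\le1$.

By Jensen's inequality and Lemma 3.2,
$$\mathbb E\max_{e^1,\dots,e^k}S_k\le\frac1\theta\sum_{j\le k}\ln|\mathcal E_j|\le\frac{288}{\eta}K^2M_N\ln(5NK2^K).$$
Take expectations in (4) and sum over $k$. Since $N\le2T$ and $M_N\le2M_T$, the result is at most $CM_T\log^4T/\eta$. ∎

## B Proofs for Section 4

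### B.1 Proof of Theorem 4.1

**Normalization.** Replacing $f_t(x)$ by $f_t(Px)/P$, we may assume $P=1$. A shorter request sequence can be padded with zero functions while the comparator stays put. Since $M_{2T}\le2M_T$, it suffices to treat sequences of exactly $T=2^J$ requests.

We may also assume that the requests are finite and $2$-Lipschitz. To see this, put
$$\tilde f_t(x)=\min_y\{f_t(y)+2\|x-y\|\}.$$
The minimum is attained by reflexivity. The function $\tilde f_t$ is convex and $2$-Lipschitz, and $0\le\tilde f_t\le f_t$. When an algorithm for $\tilde f$ selects $x_t$, play a corresponding minimizer $w_t$. Then $P(w)\le P(x)+2\sum_t\|w_t-x_t\|$, so the cost of $w$ on $f$ is at most the cost of $x$ on $\tilde f$.

**A known distribution.** Fix a finitely supported distribution on such request sequences. Let $u$ be any comparator with $P(u)\le1$, chosen as a function of the whole sequence. Use the notation of Lemma 3.1.

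Let $\mathcal D_j$ be the partition of $[1,T]$ into consecutive intervals of length $2^j$, and put
$$E_j=\mathbb E\sum_{I\in\mathcal D_j}h_I(u_{\min I}).$$
Since $f_t\ge\max\{\ell_t,0\}$, we have $E_0\le\mathbb E\sum_tf_t(u_t)$. Since $\ell_{[1,T]}$ is $2$-Lipschitz and $\|u_1\|\le1$, we have $V=\mathbb E\,\ell_{[1,T]}(0)\le E_J+2$.

Fix $1\le j\le J$. Let $I_1,\dots,I_n$ be the intervals of $\mathcal D_j$. Let $I_i$ start at $a_i$, and let its right half $I_i''$ start at $b_i$. Put $\mathcal H_{i-1}=\mathcal F_{a_i}$ for $i\le n$ and $\mathcal H_n=\mathcal F_T$.

The function $\ell_{I_i''}/2$ is $1$-Lipschitz and measurable with respect to $\mathcal F_{b_i}\subseteq\mathcal H_i$. The subsequence $(u_{a_i})_i$ has path length at most one. Thus (1) and Lemma 3.3 give, for any $\eta\in(0,1]$,
$$E_j\le\mathbb E\sum_ih_{I_i'}(u_{a_i})+(1+\eta)\,\mathbb E\sum_ih_{I_i''}(u_{a_i})+\frac{2A}\eta .$$
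Each $h_{I_i''}$ is $2$-Lipschitz, and $\sum_i\|u_{a_i}-u_{b_i}\|\le1$. Replacing $u_{a_i}$ by $u_{b_i}$ in the second sum therefore yields
$$E_j\le(1+\eta)E_{j-1}+4+2A/\eta .$$

Take $\eta=\varepsilon/(2J)$, so that $(1+\eta)^J\le e^{\varepsilon/2}\le1+\varepsilon\le2$. Iteration gives
$$V\le(1+\varepsilon)\,\mathbb E\sum_tf_t(u_t)+R,\qquad R=2+8J+\frac{8AJ^2}{\varepsilon}\le\frac{CM_T\log^6T}{\varepsilon}.\tag{5}$$

**Finitely many sequences.** For a request sequence $f$, define
$$\Phi(f)=(1+\varepsilon)\min_{P(u)\le1}\sum_tf_t(u_t)+R.$$
The minimum is attained by weak compactness. A strategy $w$ assigns a point to each request prefix. The function $\psi_f(w)=\mathrm{cost}_f(w)-\Phi(f)$ is convex and depends continuously on $T$ of these points.

Let $\mathcal S$ be a finite set of request sequences. The minimax theorem for finitely many convex functions, together with (5), gives
$$\inf_w\max_{f\in\mathcal S}\psi_f(w)=\max_\pi\inf_w\mathbb E_{f\sim\pi}\psi_f(w)\le0,$$
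where $\pi$ ranges over distributions on $\mathcal S$. The infimum on the left is attained by coercivity in the relevant coordinates and reflexivity. So some strategy satisfies $\psi_f\le0$ for all $f\in\mathcal S$.

**All sequences.** Restrict the decision at the prefix $f_1,\dots,f_t$ to the ball of radius $\Phi(f_1,\dots,f_t,0,\dots,0)$. Give each ball its weak topology. The product of these balls is compact by Tychonoff's theorem, and each set $\{\psi_f\le0\}$ is closed in it.

These sets have the finite intersection property. Given a finite $\mathcal S$, add all zero-padded prefixes of its members and take the strategy from the previous step. The norm of each decision is at most the cost on the corresponding padded sequence, so the radius restrictions hold on all prefixes of $\mathcal S$. Assign $0$ to all other prefixes.

By compactness, a single strategy satisfies $\psi_f\le0$ for every $f$. ∎

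### B.2 Proof of Theorem 4.2

**Lower bound.** Take a tree of depth $n\le T$ that is $\gamma$-shattered by $B$, and draw $\sigma$ uniformly. For $t\le n$, request
$$K_t=\{x\in B:\ \sigma_i(\langle z_i,x\rangle-c_i)\ge\gamma\ \text{ for all } i\le t\},$$
and repeat $K_n$ afterwards. All these sets contain $u_\sigma$, so $\mathrm{OPT}\le1$.

The sign $\sigma_t$ is independent of $(w_{t-1},z_t,c_t)$. Since $w_t\in K_t$ and $z_t\in B^*$,
$$\mathbb E\|w_t-w_{t-1}\|\ge\mathbb E\big[\gamma-\sigma_t(\langle z_t,w_{t-1}\rangle-c_t)\big]=\gamma\qquad(t\le n).$$
Hence $\mathrm{CR}_T^{\rm nest}\ge n\gamma$, and taking the supremum gives $\mathrm{CR}_T^{\rm nest}\ge M_T$. The middle inequality of the theorem holds because nested requests are a special case.

**Upper bound for reflexive $X$.** For $k\in\mathbb Z$, let $\mathcal A_k$ be the algorithm of Theorem 4.1 with $\varepsilon=1$ and $P=2^k$. Write its additive term as $R2^k$.

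Let $\mathrm{OPT}_t$ be the optimum for the first $t$ requests. It is attained and nondecreasing in $t$. While it is zero, play $0$ at no cost. Afterwards let $k_t=\lceil\log\mathrm{OPT}_t\rceil$, and play the point that $\mathcal A_{k_t}$ selects on round $t$ when run from round one.

Up to the last round on which it is used, $\mathcal A_k$ has total cost at most $(2+R)2^k$. Bound each switch between algorithms by a route through the origin. Reaching and following $\mathcal A_k$ costs at most $(2+R)2^k$, and so does returning to the origin. Summing over $k\le k_T$ gives a total cost of at most $8(2+R)\,\mathrm{OPT}$.

**Upper bound for the remaining spaces.** We use the following theorem of James (1972). If $X$ is not super-reflexive, and in particular if it is not reflexive, then for every $N$ there are $x_1,\dots,x_N\in B$ and $z_1,\dots,z_N\in B^*$ with $\langle z_j,x_i\rangle=\frac12\mathbf 1\{j\le i\}$.

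Binary search for $i$, with threshold $1/4$, gives $\frac14$-shattered trees of every depth. Thus $M_T\ge T/4$.

It remains to note that every space admits ratio $4T$. Let $\mu_t=\inf_x\{f_t(x)+2\|x\|\}$, so that $\mu_t\le2\,\mathrm{OPT}$. Choose $w_t$ with $f_t(w_t)+2\|w_t\|\le2\mu_t$. If $\mu_t=0$, lower semicontinuity allows $w_t=0$. Then $\mathrm{cost}(w)\le\sum_t2\mu_t\le4T\,\mathrm{OPT}$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Consider a tree of depth $n$ that is $\gamma$-shattered by points $u_\sigma\in B$.

(i) These points are $2\gamma$-separated, so a volume comparison gives $2^n\le(1+1/\gamma)^d$. If $\gamma\ge1/d$, it follows that
$$\gamma n\le\gamma\min\{d,n\}\log(d+1)\le M_d\log(d+1).$$
If $\gamma<1/d$, then $\gamma n\le d\gamma\log(1+1/\gamma)\le\log(d+1)$, because $\gamma\log(1+1/\gamma)$ is increasing. Since $M_d\ge1$, the claim follows.

(ii) Let $\sigma$ be uniform and put $x_i=\mathbb E[u_\sigma\mid\sigma_1,\dots,\sigma_i]$. Given the earlier signs, $x_i=x_{i-1}\pm y_i$ with $\langle z_i,y_i\rangle\ge\gamma$. By (2),
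$$\mathbb E\|x_i\|^q\ge\mathbb E\|x_{i-1}\|^q+(\gamma/\kappa)^q.$$
Since $\|x_n\|\le1$, we get $\gamma\le\kappa n^{-1/q}$. For $n\le T$ this gives $\gamma n\le\kappa T^{1-1/q}$. ∎

### C.2 Proof of Theorem 5.2

By Theorem 4.2, it suffices to estimate $M_T$.

**Upper bounds.** For $\ell_p$ with $2\le p<\infty$, Clarkson's inequality gives (2) with $q=p$ and $\kappa=1$. For $1<p\le2$, both $\ell_p$ and the Schatten $p$-norm satisfy (2) with $q=2$ and $\kappa=(p-1)^{-1/2}$ (Ball et al., 1994).

For $1\le p\le2$, the $\ell_p^d$ norm is within a factor $e$ of the norm with exponent $\max\{p,1+1/\ln(ed)\}$. The same comparison applies to singular values. The two parts of Lemma 5.1, together with $M_T\le T$ for $p=\infty$, now give the first three rows. The operator norm is within a factor $\sqrt m$ of the Frobenius norm, which together with $M_T\le T$ gives the fourth.

**Lower bounds.** All the trees below have thresholds zero and use one functional at each depth.

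For $\ell_p^d$ with $p\ge2$, let $n=\min\{T,d\}$. The first $n$ coordinate functionals and the points $n^{-1/p}\sigma$ give $M_T\ge n^{1-1/p}$.

For $p\le2$, we use the Hadamard construction of Bubeck et al. (2020). Round $n$ down to a power of two, and let $H_1,\dots,H_n$ be the rows of a Hadamard matrix. Put
$$z_i=n^{1/p-1}H_i,\qquad u_\sigma=n^{-1/2-1/p}\sum_i\sigma_iH_i.$$
Then $z_i\in B^*$, $u_\sigma\in B$ and $\langle z_i,u_\sigma\rangle=\sigma_i/\sqrt n$. Hence $M_T\ge\sqrt n$.

For the trace norm, pass to a corner so that $m$ is a power of two. Multiplying the diagonal matrices formed from Hadamard rows by the $m$ cyclic shifts gives $m^2$ orthogonal matrices $Z_i$ with $\langle Z_i,Z_j\rangle=m\mathbf 1\{i=j\}$. For $n=\min\{T,m^2\}$, put $u_\sigma=(m\sqrt n)^{-1}\sum_{i\le n}\sigma_iZ_i$. Its Frobenius norm is $m^{-1/2}$, so its trace norm is at most one. Since $\langle Z_i,u_\sigma\rangle=\sigma_i/\sqrt n$, we again get $M_T\ge\sqrt n$.

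For the operator norm, diagonal sign matrices give $M_T\ge\min\{T,m\}$. If $T\ge m$, let $k=\min\{m,\lfloor T/m\rfloor\}$. A uniformly random $k\times k$ sign matrix has expected norm $O(\sqrt k)$, so more than half of these matrices have norm at most $C\sqrt k$. By the Sauer–Shelah lemma, they realize every sign pattern on some set of at least $k^2/2$ entries. Using $\lfloor m/k\rfloor$ diagonal blocks, we shatter at least $mk/4$ entries with margin $1/(C\sqrt k)$. Hence $M_T=\Omega(m\sqrt k)$.

**The dichotomy.** A super-reflexive space has an equivalent norm satisfying (2) for some finite $q$ and $\kappa$ (Pisier, 1975). Its ratio is therefore $O_X(T^{1-1/q}\log^6T)$. The bounds for all other spaces were proved in Appendix B.2. ∎

### C.3 Proof of Theorem 5.3

Subtracting $\inf_{\mathcal W}f_t$ from $f_t$ preserves the regret and can only decrease the comparator's loss. We may thus assume $0\le f_t\le GD$. Put $\eta=\varepsilon/7$. We first construct points $x_t$ that may depend on $f_1,\dots,f_t$.

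**Base learners.** Create one base learner for each start time $s\le T$ and each integer $0\le k\le\lceil\log T\rceil$. It plays $0$ before round $s$. From round $s$ onward it runs the algorithm of Theorem 4.1, with budget $2^kD$ and accuracy $\eta$, on the losses $f_t/\Lambda$ extended by $\infty$ outside $\mathcal W$.

Let $N$ be the number of base learners, and let $x_t^i$ be the point of learner $i$. Define
$$c_{t,i}=f_t(x_t^i)+\Lambda\|x_t^i-x_{t-1}^i\|,\qquad \zeta_{t,i}=\frac{c_{t,i}}{2\Lambda D}\in[0,1].$$

**Aggregation.** We use fixed share (Herbster and Warmuth, 1998; Blum and Burch, 2000). Let $p_1$ be uniform, and put
$$x_t=\sum_ip_{t,i}x_t^i,\qquad q_{t,i}=\frac{p_{t,i}(1-\eta\zeta_{t,i})}{1-\eta\langle p_t,\zeta_t\rangle},\qquad p_{t+1,i}=\Big(1-\frac1T\Big)q_{t,i}+\frac1{NT}.$$
The update gives
$$\ln\frac{p_{t+1,i}}{p_{t,i}}\ge-\frac2T-\eta(1+\eta)\zeta_{t,i}+\eta\langle p_t,\zeta_t\rangle.$$
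All weights are at least $1/(NT)$. Summing over any interval $[s,b]$ therefore gives, for every $i$,
$$\sum_{t=s}^b\langle p_t,c_t\rangle\le(1+\eta)\sum_{t=s}^bc_{t,i}+\frac{2\Lambda D}\eta\big(\ln(NT)+2\big).\tag{6}$$

Since $q_{t,i}\ge p_{t,i}(1-\eta\zeta_{t,i})$, we have $\|p_{t+1}-p_t\|_1\le2\eta\langle p_t,\zeta_t\rangle+2/T$. As in Jacobsen et al. (2026), the triangle inequality gives
$$\|x_t-x_{t-1}\|\le\sum_ip_{t,i}\|x_t^i-x_{t-1}^i\|+D\|p_t-p_{t-1}\|_1.$$
Together with the convexity of $f_t$, these bounds yield
$$\sum_{t=s}^bf_t(x_t)+\Lambda\sum_{t=s+1}^b\|x_t-x_{t-1}\|\le(1+\eta)\sum_{t=s}^b\langle p_t,c_t\rangle+2\Lambda D.\tag{7}$$

**Delay.** Play $w_t=x_{t-\tau-1}$, where $x_t=0$ for $t\le0$. This uses only losses that have already been revealed. Since $f_t(w_t)\le f_t(x_t)+G\|x_t-x_{t-\tau-1}\|$,
$$\sum_{t=a}^bf_t(w_t)+\sum_{t=a+1}^b\lambda_t\|w_t-w_{t-1}\|\le\sum_{t=a}^bf_t(x_t)+\Lambda\sum_{t=a-\tau}^b\|x_t-x_{t-1}\|.$$
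With $s=\max\{1,a-\tau-1\}$, the right side is at most the left side of (7) plus $\Lambda D$.

Extend the comparator to $[s,b]$ by setting $u_t=u_a$ for $t<a$. This adds at most $(\tau+1)GD\le\Lambda D$ to its loss. Measured from the origin, its path length is at most $D+P_{[a,b]}\le TD$.

Choose the base learner with start time $s$ and budget between $D+P_{[a,b]}$ and $2(D+P_{[a,b]})$. By Theorem 4.1, (6) and (7), the learner's cost on $[a,b]$ is at most
$$(1+\eta)^3\sum_{t=a}^bf_t(u_t)+\frac{C\Lambda M_T\log^6T}\eta\big(D+P_{[a,b]}\big).$$
Since $(1+\eta)^3\le1+\varepsilon$, this proves the upper bound.

**Lower bound.** Choose a $\gamma$-shattered tree of depth $n'\le n$ with $n'\gamma\ge M_n/2$, and follow a uniformly random path $\sigma$. At step $i$, present the loss $G\varphi_i$ for a block of $\lceil\Lambda/G\rceil$ rounds, where
$$\varphi_i(x)=\Big(\tfrac{\gamma D}2-\sigma_i\big(\langle z_i,x\rangle-\tfrac{c_iD}2\big)\Big)_+ .$$
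The point $\frac D2u_\sigma$ has zero loss on all these blocks.

The first $\tau+1$ decisions of block $i$ are independent of $\sigma_i$ given the earlier signs. Each of them therefore satisfies $\mathbb E\varphi_i(w_t)\ge\gamma D/2$, and the block has expected cost at least $(\tau+1)G\gamma D/2$.

Next, let $\delta$ be the value of $\varphi_i$ at the first decision of the block, and let $\delta'$ be its least value over the block's decisions. The block's loss is at least $\Lambda\delta'\ge\lambda\delta'$, and its movement cost is at least $\lambda(\delta-\delta')$. Its expected cost is thus also at least $\lambda\,\mathbb E\delta\ge\lambda\gamma D/2$.

Averaging the two bounds, each block costs at least $\Lambda\gamma D/4$ in expectation. Repeat the construction $k$ times with fresh signs and pad with zero losses. The comparator moves at most $(k-1)D$, and the expected regret is at least
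$$kn'\,\frac{\Lambda\gamma D}4\ge\frac18\Lambda M_n\,kD.$$
Some fixed choice of the signs attains this bound. ∎
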